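# Multi-player Bandits with Heterogeneous Rewards: Optimal Regret under Arbitrary Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed system in which players share $K$ arms, every player has her own unknown mean rewards, and players on the same arm collide and earn nothing. In each round a player may play one arm or sense one arm. Players enter at arbitrary times and leave without notice. They have no identifiers, common clock or shared randomness. We develop an algorithm named Knock-Plan-Play (KPP) whose regret, against the optimal assignment of the players present in each round, is $\tilde O(\sqrt{KAS})$. Here $A$ is the number of players that ever enter and $S$ is the sum of their stays; neither is known to the players. The bound has no additive term, and even a central controller cannot improve it by more than logarithmic factors. This determines the minimax regret of the dynamic heterogeneous problem in all its parameters. For $N$ permanent players the bound is $\tilde O(N\sqrt{KT})$ at every horizon $T$, which removes the $N^2K$ signaling cost of earlier algorithms. We also show that unannounced departures rule out logarithmic regret, even when the rewards are known.

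## I. Introduction

In an ad hoc radio network, users compete for channels whose quality differs from user to user. The best use of the channels is a maximum-weight assignment, but each user can measure only her own row of the weight matrix, and time spent on coordination is lost to transmission. Users also come and go, and one arrival or departure can change the best channel of everyone else. We ask how much throughput such a network must lose. The answer is that, in the worst case and up to logarithms, it loses no more than it would with a central controller.

### A. Dynamic Multi-Player Setting

We use the model of Tibrewal, Patchala, Hanawal and Darak [1], in which a player either plays an arm or observes whether an arm is in use. For $N$ permanent players they obtain regret of order $N^2K\log T$, times a function of the sub-optimality gap. They ask for lower bounds and whether the dependence on $N$ can be improved. They also treat a changing population, provided that the changes are announced, occur one at a time during exploitation, and number $O(\log T)$.

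We drop these three restrictions. Any number of players may enter or leave in any round, including in the middle of a message, as long as at most $K$ are present at once.

### B. Optimal Regret and Contributions

Let $\tau=S/A$ be the average stay. A player alone in the system for $\tau\ge K$ rounds must lose order $\sqrt{K/\tau}$ per round to learning. Our bound says that the average loss per player and round is $\tilde O(\sqrt{K/\tau})$, however many players there are.

The usual design, which collects the estimated matrix at a leader or at all players, cannot reach this rate. One player needs about $NK$ rounds to receive the matrix, and the population may be replaced many times in that period. Our contributions are as follows.

- We show that the players can compute an optimal time-shared assignment in $\tilde O(K)$ rounds, even while half of them leave.
- We give a learning rule that needs only polylogarithmically many such computations for a given population. It reuses all samples when the population changes.
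- We give an admission protocol that needs no clock. Newcomers cause collisions at a controlled rate, from which the other players infer when it is worth stopping to admit them.
- We prove that the resulting algorithm has regret $\tilde O(\sqrt{KAS})$ (Theorem 2) and give a matching lower bound (Theorem 3). We also show that logarithmic regret is impossible under silent departures (Theorem 4).

**Organization of paper:** Section II gives the model. Section III treats the computation of assignments and Section IV the learning rule. Section V presents KPP and bounds its regret. Section VI contains the lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

### C. Related work

See [2] for a survey. Heterogeneous rewards with a fixed population were studied in [3], [4], [1], [5] and [6]. The BEACON algorithm of [6] has the gap-free bound $O(N\sqrt{KT\log T})$. It collects all statistics at a leader, and its signaling term $\tilde O(N^2K)$ is of lower order only when $T$ exceeds about $N^2K$. Square-root regret for a fixed population with common adversarial rewards was recently obtained in [7].

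Apart from [1], regret bounds under arbitrary arrivals and departures concern homogeneous rewards. Dynamic Musical Chairs [8] uses a common clock and a known gap. The clock is removed in [9] by means of sensing. Logarithmic regret is obtained in [10] when players enter but never leave. The closest work is that of Fan, Zhao, Li and Wang [11]. They allow arrivals and silent departures with no clock, and obtain $O(\sqrt{T\log T}+\log T/\Delta^2)$ for gap $\Delta$, with further factors depending on the numbers of players and arms. They use collision feedback only, which is weaker than the feedback here. For heterogeneous rewards, [12] reaches stable rather than optimal allocations, and [13] studies players that are active with fixed probabilities. We know of no earlier regret bound for heterogeneous rewards with arbitrary silent departures.

We use several known tools. Random hopping and the roll call are from [8], [1]. Optimism and doubling of sample counts are standard [14], [6]. Random committees as a defense against faults go back to [15]. We emulate shared memory by hashing [16] and color edges by Euler splitting [17]. The one deep result that we quote is the parallel flow algorithm of [18]. A near-linear communication protocol for assignment is given in [19], but it does not cover the edge capacities that our learning rule needs.

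## II. Model and Setup

There are $K\ge2$ commonly labeled arms and $T\ge2$ slotted rounds. Player $n\in[A]$ is present during an interval of $T_n\ge1$ rounds, and $S=\sum_nT_n$. The set $P_t$ of players present in round $t$ satisfies $|P_t|\le K$. The intervals form the *arrival pattern*, which is arbitrary but fixed in advance.

The reward of player $n$ on arm $k$ lies in $[0,1]$ and has mean $\mu_{n,k}$. Rewards are i.i.d. across rounds and may be dependent within a round.

**Observation model:** In each round a player plays or observes one arm. If she plays, she learns whether another player played the same arm. If none did, she receives and sees her reward; otherwise she receives nothing. If she observes, she receives nothing and learns whether the arm is *busy* (played by someone, written 1) or *idle* (written 0). We call an observing player *silent*.

All players run the same algorithm, with private randomness and inputs $K$ and $T$. The input $T$ enters only through its logarithm. A player does not know the current round number, the number of players, or when she will leave.

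An assignment maps players to distinct arms. Let $V(P)=\max_\pi\sum_{n\in P}\mu_{n,\pi(n)}$, the maximum being over assignments of $P$. The regret is

$$R(T)=\sum_{t=1}^TV(P_t)-\mathbb E[\text{total reward}].\tag{1}$$

In (1) we may replace each collected reward by its mean. The loss in round $t$ then lies between $0$ and $|P_t|$, so $R(T)\le S$.

The notation $\tilde O$ hides a fixed power of $\log(KT)$. We put $\Lambda=\lceil10\log(KT)\rceil$ and let $D$ be the power of two in $[K,2K)$. The letter $e$ denotes a player–arm pair.

## III. Optimal Allocation with a Distributed Matrix

A *plan* for a set of at most $K$ players is a nonnegative matrix $y=(y_e)$ in which each player's entries sum to $D$ and each arm's entries sum to at most $D$. A *timetable* for an integral plan is a list of $D$ assignments in which each pair $e$ occurs $y_e$ times.

Suppose that each player holds, for each of her pairs, a positive integer $c_e$ and multiples $U_e\ge L_e\ge0$ of $1/T$, all of $O(\Lambda)$ bits. Define

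$$\Psi(y)=\sum_e\Big[U_e\min(y_e,c_e)+L_e\max(y_e-c_e,0)\Big].\tag{2}$$

Maximizing $\Psi$ over plans is a minimum-cost flow problem, so it has an integral solution. The *planning problem* is to give each player her own arms in a timetable of such a solution.

### A. Planning on reliable machines

**Theorem 1** (van den Brand, Gholizadeh, Jiang and de Vos [18]). *Consider a directed graph with $v$ nodes, $m$ arcs, and integer costs and capacities bounded by a polynomial in $v$. A randomized parallel (PRAM) algorithm finds an exact minimum-cost flow, with high probability, in $(m+v^{3/2})\,\mathrm{polylog}(v)$ work and $\sqrt v\,\mathrm{polylog}(v)$ depth.*

**Lemma 1.** *Let $M\le K$ be a power of two. Suppose that $M$ machines each hold the data of at most $8\Lambda$ players, and that in one step any prescribed disjoint pairs of machines can each pass a bit. Then the machines can solve the planning problem in $\tilde O(K)$ steps, using $\tilde O(K)$ random bits each, with failure probability at most $e^{-\Lambda}$.*

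The proof is given in the Appendix.

### B. Planning with departing players

Distributed Planning (DP) builds reliable machines out of teams of players. A player sends a bit on an arm by playing it or staying silent, while the receivers observe that arm. Every message ends with a 1 and is discarded if this bit is missing. Thus all receivers treat an interrupted message in the same way. Each stage is padded to a fixed number of steps.

> **Phase: Distributed Planning (DP)**
>
> 1. For $K\Lambda$ steps, play uniformly random arms until a play is collision-free, and then stay on that arm.
> 2. *Roll call.* For $k=1,\dots,K$, the player holding arm $k$, if any, announces herself on arm 1. Let $N$ be the length of the resulting list, and $M$ the largest power of two not exceeding $\max(1,N/(2\Lambda))$.
> 3. Each listed player draws a team uniformly from $[M]$ and announces it.
> 4. In parallel for all $j$, the players of team $j$ take turns on arm $j$. Each sends her data and a string of random bits. Time is reserved for $8\Lambda$ turns.
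> 5. The teams run Lemma 1 on the data received. Team $j$ transmits on arm $j$ and takes its random bits from its first complete message.
> 6. The listed players hold a second roll call. The run is *void* if fewer than $N/2$ answer.

**Lemma 2.** *Suppose that at most $K$ players start DP together and nobody else plays during its steps. DP takes $\tilde O(K)$ steps. Except with probability $4Ke^{-\Lambda}$, the remaining players agree on whether the run is void, and a run that is not void solves the planning problem for a set of listed players containing all who remain.*

*Proof:* In each step of stage 1 the other players occupy at most $K-1$ arms. So a player fails to settle with probability at most $(1-1/K)^{K\Lambda}\le e^{-\Lambda}$.

The list and the arrival pattern determine who answers the second roll call, and the team choices are independent of both. Suppose that at least $N/2$ players answer. A given team contains none of them with probability at most $(1-1/M)^{N/2}\le e^{-\Lambda}$. Its expected size is at most $4\Lambda$, so by the Chernoff bound it has more than $8\Lambda$ players with probability at most $e^{-\Lambda}$.

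Outside these events, each team has a player present throughout. The players of a team hold the same data and random bits, so they act identically. An arm is busy whether one or several of them play it. Each team is therefore a reliable machine, and Lemma 1 applies. ∎

## IV. Learning with Few Plans

Each player keeps the samples she has recorded since her arrival. Let $t_e$ be one plus the number of samples of $e$, let $\hat\mu_e$ be their average (zero if there are none), and put $w_e=\sqrt{\Lambda/t_e}$. Since $A\le KT$, Hoeffding's inequality and a union bound show that, except with probability $O(K^2T^2e^{-\Lambda})$,

$$|\hat\mu_e-\mu_e|\le w_e\quad\text{for all pairs at all times.}\tag{3}$$

Let $U_e$ be $\hat\mu_e+2w_e$ rounded up to a multiple of $1/T$, and let $L_e$ be $\max(0,\hat\mu_e-w_e)$ rounded down. Since $w_e\ge1/T$, (3) gives

$$\mu_e-3w_e\le L_e\le\mu_e,\qquad \mu_e+w_e\le U_e\le\mu_e+4w_e.\tag{4}$$

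A *block* is a period in which no player is admitted. It consists of $\Lambda$ phases of length 1, then $\Lambda$ phases of length 2, then $\Lambda$ of length 4, and so on until it is stopped. A phase of length $b$ starts by solving the planning problem with

$$c_e=\lceil t_e/b\rceil.$$

It then runs $b$ *play frames*. In each of them the players cycle through the timetable and record $y_e$ new samples of each pair $e$.

The objective (2) thus values a pair optimistically until its sample count would double, and pessimistically beyond that point. One plan can explore all pairs together without staking much on a poorly known pair.

**Lemma 3.** *Assume (3). Consider the first $\ell$ play frames of a block. Suppose that each of their plans involves at most $N$ players, including a fixed nonempty set $Q$ of players who record all their samples in these frames. Let $q=N-|Q|$, and let $\beta_n\ge\ell$ for $n\in Q$. Let $\Delta\Phi$ be the increase over these frames of*

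$$\Phi=\sum_{n\in Q}\sum_{k\in[K]}\Big(\sqrt{t_{n,k}}+\min(t_{n,k},2\beta_n)\Big).$$

*Then, with $y$ denoting the plan in force,*

$$\sum_{\text{frames}}\Big(V(Q)-\frac1D\sum_{e\in Q\times[K]}\mu_ey_e\Big)\le\Lambda N+10\sqrt\Lambda\,q\ell+48\Lambda^{3/2}\frac{\Delta\Phi}{D}.$$

*Proof outline:* If the value of a plan falls below the true optimum, then the total confidence width of the optimal assignment shrinks by a constant factor during the phase. This happens fewer than $\Lambda$ times, so every completed group of $\Lambda$ phases contains an optimistic plan. That plan certifies the quality of all plans in the next group. The details are in the Appendix.

## V. Algorithm for Regret Minimization

### A. Algorithm

A player is *waiting* when she arrives and becomes a *member* at the start of a block. The members divide time into frames of $F$ rounds. Put $h=8\Lambda$. We take $F=\tilde O(K)$ to be a multiple of $hD$, at least $20K\Lambda h$, and large enough for the planning frames described next.

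**Planning frames.** Each phase starts with a planning frame. The members stay silent for $2h$ rounds and fill the rest of the frame with cells of seven rounds, staying silent in any rounds left over. In the first two rounds of a cell they all play arm 1. The fifth round carries one step of signaling, and the other rounds are silent. Arm 1 therefore shows $1100x00$ in every cell, where $x\in\{0,1\}$. The steps are used to run DP. If the run is void, the planning frame is repeated.

**Play frames.** A play frame is divided into *slots* of $h$ rounds. Its last $K+2$ slots are the *tail*, and the others are the *body*.

**Markers.** A new block is announced by the *marker* $(10)^{K+8}1100$ on arm 1. A marker is *completed* if its part $11$ is sent, and the new block then starts right after the marker. Listeners recognize it by the *signature* $(01)^{K+2}1$.

**Counters.** The members keep a count $a$ of admitted players and a count $\sigma$ of the play frames given to them. These determine how long a block may last.

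> **Algorithm 1: KPP for a member**
>
> 1. *Start of a block.* In the first planning frame, before DP, the continuing members send $(a,\sigma)$ in unison. If no complete message is sent, everyone sets $a=\sigma=0$. In the first roll call, each player also says whether she is new. Let $N$ be the length of this list. Add the number of new players to $a$, and set $B=\lceil\sqrt{1+\sigma/a}\,\rceil$. Nobody is alerted.
> 2. Run the phases of Section IV.
> 3. *Play frame, if not alerted.* Cycle through the timetable, holding one arm per slot. Record the first collision-free reward in each of the first $D$ slots. If every round of some slot of the body is a collision, you are *jammed*: observe arm 1 throughout the tail.
> 4. *Play frame, if alerted.* In each slot of the body, hold a new uniformly random arm. In the tail, stay silent and then send the marker so that it ends with the frame.
> 5. At the end of a play frame, become alerted for the rest of the block if
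>    - (a) you were jammed, or
>    - (b) you have had at least $NF/K$ collisions in the play frames of this block, or
>    - (c) this block has had $B$ play frames.
> 6. When a marker is completed, add $N\ell$ to $\sigma$, where $\ell$ is the number of play frames of the block, and go to 1.

> **Algorithm 2: KPP for a waiting player**
>
> 1. Repeat the following cycle of eight rounds. Observe arm 1 for four rounds. If it shows $0101$ or $1010$, observe it for four more. Otherwise *probe*: observe a uniformly random arm for three rounds and, if it was busy in all three, *knock* by playing it in the fourth.
> 2. At the end of a cycle, become *ready* if you have waited for at least $3F$ rounds and in the last $3F$ rounds never saw an arm busy twice in a row. When ready, stop cycling and observe arm 1. As soon as it is idle twice in a row, send the marker.
> 3. On seeing the signature, or on completing your own marker, become a member of the block that follows.

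Knocks play two roles. They never disturb signaling, because signaling never keeps an arm busy for three rounds. And $d$ waiting players knock on each member at a rate of order $d/K$. So rule 5(b) fires when the total waiting time is of order $NF$, which up to logarithms is the cost of starting a new block. Rule 5(c) limits the time for which a departure can go unnoticed.

### B. Regret Analysis

A block ends when the next begins, when its last member leaves, or at round $T$. For block $i$ we use the following notation.

- $N_i$ and $B_i$ are the values set in line 1 of Algorithm 1. The *listed* players are those of the block's first roll call.
- $\ell_i$ is the number of play frames begun. All but the last two are called *clean*.
- $Q_i$ is the set of members present in the last round of the block.
- $A_i$ is the number of players who wait at some time during the block.

**Lemma 4.** *With probability $1-O((KT)^{-8})$, (3) holds, every run of DP behaves as in Lemma 2, and the following are true.*

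*i) Blocks do not overlap, and all members agree on the frames. Each player waits during at most two blocks and spends at most $5F$ rounds outside blocks.*

*ii) In the clean frames of block $i$, each player of $Q_i$ follows the timetable, records all her samples, and has fewer than $N_iF/K$ collisions in total.*

*iii) The total waiting time during these clean frames is at most $(96N_i+2A_i)F$.*

*iv) We have $\ell_i\le B_i+1$. If the members of block $i$ complete a marker, then $\ell_i\ge B_i$ or $N_i\le4A_i\ell_i$.*

Let $\beta_n$ be the largest $\ell_i$ among the blocks in which player $n$ is listed, or zero if there are none. Put

$$\Gamma=A+\sqrt{AS/F}.$$

**Lemma 5.** *On the event of Lemma 4, $\sum_n\beta_n=O(\Gamma)$ and $\sum_iN_i=O(\Gamma)$.*

Both proofs are given in the Appendix.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K$ and $T$, every arrival pattern and all reward distributions, the regret of KPP satisfies*

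$$R(T)\le\min\Big\{S,\;C\sqrt{KAS}\,\log^C(KT)\Big\}.$$

*Proof:* Since $S\le KT$, the failure event of Lemma 4 contributes $O(1)$. We bound the loss on its complement.

*Rounds outside clean frames.* A block has $O(\Lambda^2)$ phases. It has at most $\log_2K+1$ void runs, since each halves the list. So it has $O(\Lambda^2)$ frames that are not clean. We charge one unit per round to every player present in these frames or outside blocks. A member who leaves before the first roll call of a block costs at most $F$ in that block. By Lemma 4(i) and Lemma 5, the total is

$$O\Big(\Lambda^2F\Big(A+\sum_iN_i\Big)\Big)=O(\Lambda^2F\Gamma).$$

*Clean frames.* Let $q_i=N_i-|Q_i|$ for each block that has a clean frame. A player is counted in $q_i$ only in her last block, so $\sum_iq_i\ell_i\le\sum_n\beta_n=O(\Gamma)$. In block $i$ we use

$$V(P_t)\le V(Q_i)+|P_t\setminus Q_i|.$$

The second term counts waiting players and members who leave during the block. By Lemma 4(iii) and $\sum_iA_i\le2A$, it sums to $O(F\Gamma)$. By Lemma 4(ii), the collisions of $Q_i$ cost at most $N_i^2F/K\le N_iF$, which also sums to $O(F\Gamma)$.

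What remains is $F$ times the left side of Lemma 3, summed over blocks. The increments of $\Phi$ telescope for each player. Player $n$ records at most $D(T_n/F+1)$ samples. Hence, by the Cauchy–Schwarz inequality and $D\ge K$,

$$\frac1D\sum_i\Delta\Phi_i\le\sum_n\Big(\sqrt{T_n/F+1}+2\beta_n\Big)=O(\Gamma).$$

The remaining loss is therefore $O(\Lambda^{3/2}F\Gamma)$.

Altogether $R(T)=O\big(\Lambda^2(FA+\sqrt{FAS})\big)$. If $S\ge FA$, then $FA\le\sqrt{FAS}$. Otherwise $R(T)\le S\le\sqrt{FAS}$. Since $F=\tilde O(K)$, the theorem follows. ∎

**Corollary 1.** *With $N\le K$ permanent players, $R(T)=\tilde O(N\sqrt{KT})$ for every $T$.*

**Remark 1.** Corollary 1 also holds with collision feedback alone, which is the model of [6]. The initialization of [10] gives the players distinct arms, indices and the value of $N$ in $O(K\Lambda)$ rounds. Disjoint pairs can then pass bits in parallel: the sender visits the receiver's arm for a 1 and stays on her own arm for a 0. So the players can serve directly as the machines of Lemma 1, with at most two players' data per machine. Blocks end after $B$ play frames, and no markers are needed.

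## VI. Lower Bounds

**Theorem 3.** *Let $1\le N\le K$. Suppose that the players come in consecutive groups of $N$, each group staying for $\tau$ rounds. For every policy, even a centralized one that knows this pattern, there are Bernoulli rewards with*

$$R(T)\ge\tfrac1{96}\min\{S,\sqrt{KAS}\}.$$

*Proof:* We adapt the argument of [20]. Let $\epsilon=\frac18\min(1,\sqrt{K/\tau})$. In each group select $N'=\min(N,\lfloor K/2\rfloor)\ge N/3$ players, and give them distinct special arms uniformly at random. A selected player has mean $\frac12+\epsilon$ on her special arm. All other means are $\frac12$, and all rewards are independent. The regret is at least $\epsilon$ times the expected number of player-rounds in which a selected player does not play her special arm.

Fix a selected player and condition on all other special arms. Her own is uniform over $K'\ge K/2+1$ arms. If she had no special arm, she would play these arms at most $\tau/K'$ times on average. The divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+\epsilon)$ is at most $4\epsilon^2$. By the chain rule and the inequalities of Pinsker and Jensen, the expected number of plays of her special arm is at most

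$$\frac{\tau}{K'}+\tau\sqrt{\frac{2\epsilon^2\tau}{K'}}\le\frac{3\tau}4.$$

Thus $R(T)\ge(A/3)\epsilon\tau/4=A\min(\tau,\sqrt{K\tau})/96$ on average over the special arms, and $S=A\tau$. ∎

The next result shows that the announcement of departures assumed in [1] is necessary for logarithmic regret.

**Theorem 4.** *There is an instance with two arms and known deterministic rewards in $\{0,\frac12,1\}$ on which every distributed policy has $R(T)\ge\lfloor\sqrt T\rfloor/4$ for some arrival pattern with at most two players.*

*Proof:* Let the rewards be $(1,\frac12)$ for player 1 and $(1,0)$ for player 2. With both present, it is optimal for player 1 to play arm 2 and player 2 to play arm 1. Every other joint action loses at least $\frac12$.

Put $m=\lfloor\sqrt T\rfloor$, and suppose that the regret is below $m/4$ when both players stay throughout. Then one of $m$ disjoint windows of $m$ rounds contains only optimal rounds with probability at least $\frac12$. Now remove player 2 just before this window, keeping all random choices the same. On that event, player 1 receives the same feedback as before and plays arm 2 throughout the window, losing $\frac12$ per round. The regret is at least $m/4$. ∎

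## VII. Conclusion

We determined the minimax regret of heterogeneous multi-player bandits with arbitrary arrivals and silent departures. Up to logarithmic factors it is $\min\{S,\sqrt{KAS}\}$, with or without a controller. In particular, the worst-case regret of a fixed population is linear in the number of players at every horizon.

The power of the logarithm is large and we have not optimized it, so KPP settles the rate but is not a practical protocol. It remains open whether the dynamic result holds with collision feedback alone. It is also open whether the finer bound $\tilde O(\sum_n\sqrt{KT_n})$ is attainable; it would improve on ours when the stays are very unequal.

## Appendix

### A. Proof of Lemma 1

Let $N\le\min(K,8\Lambda M)$ be the number of players. We give a PRAM algorithm with $\tilde O(NK)$ work and $\tilde O(K)$ depth, and then emulate it. Sorting, prefix sums, pointer jumping and spanning trees take near-linear work and polylogarithmic depth [21].

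*Step 1: a small network.* Regard each pair $e$ as $D$ tickets, the first $\min(c_e,D)$ of value $U_e$ and the rest of value $L_e$. We must choose $D$ tickets per player and at most $D$ per arm, with the largest total value.

Each player needs only her best $ND$ tickets. Indeed, suppose she uses another ticket, and remove it. Call a ticket of hers unavailable if she already uses it or its arm is full. On each arm, the number of her unavailable tickets is at most the arm's load, and the loads sum to $ND-1$. So one of her best $ND$ tickets can replace the removed one.

Keep only these tickets. They define at most two capacitated arcs from each player to each arm. Each player supplies $D$ units, and each arm has an arc of capacity $D$ to a sink. The cost of a ticket arc is a large common integer minus $T$ times its value, and all other costs are zero. We avoid parallel arcs by giving each arm a second node that feeds the first.

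If $N^2\ge K$, the network has $v=\Theta(K)$ nodes, and $v^{3/2}=O(NK)$.

If $N^2<K$, at most $N^2$ arms carry more than $D$ kept tickets. The constraints of the other arms are redundant, so we delete these arms and direct their ticket arcs to the sink. A player has at most $2K$ such arcs. Give each of them its own label $(i,j)$ with $i,j\le\lceil\sqrt{2K}\rceil$, and replace it by the path $n\to(n,i)\to j\to\text{sink}$. The middle arc carries the capacity and cost, and the outer arcs have capacity $ND$. Now $v=\Theta(N\sqrt K)$, and again $v^{3/2}=O(NK)$.

In both cases there are $O(NK)$ arcs, $v=O(K)$, and the capacities are polynomial in $v$.

*Step 2: solving it.* We may assume that Theorem 1 returns an integral flow, since a random polynomially bounded perturbation of the scaled costs makes the optimum unique. We make each call reliable by repeating it $O(\Lambda)$ times and keeping the cheapest feasible integral answer.

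Our costs have $O(\Lambda)$ bits and need not be polynomial in $v$, so we use cost scaling [22], adding one bit at a time. Start with zero costs, any feasible flow and zero potentials. Given an optimal flow and potentials for the previous bits, double the potentials. Every residual arc then has reduced cost at least $-1$. Clip the reduced costs to $[-v,v]$ and solve the clipped problem by Theorem 1.

The change in the flow decomposes into residual cycles of nonpositive clipped cost. Such a cycle has at most $v$ arcs, so it contains no clipped arc. Hence, on every arc of the new residual graph, the true reduced cost is at least the clipped one. Potentials that certify the new flow for the clipped costs therefore certify it for the true costs.

To find such potentials, join a new root to all nodes of the residual graph by arcs of cost zero. Ship one unit to each node at minimum cost, with all capacities equal to $v$. The arcs that carry flow are tight for the distances from the root, and they form a connected spanning subgraph. Summing signed costs along a spanning tree of this subgraph gives the distances, which are the required potentials.

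*Step 3: the timetable.* View the optimal plan as a bipartite multigraph with $ND$ edges. Pair up the edges at each player and at each arm, leaving at most one unpaired edge per arm. The pairings link the edges into paths and even cycles. Color the edges alternately along these by pointer jumping. In each color, every player has degree $D/2$ and every arm has degree at most $D/2$. After $\log_2D$ levels of recursion we have $D$ assignments.

*Step 4: emulation.* By Brent's principle, the algorithm runs in $\tilde O(NK/M+K)=\tilde O(K)$ steps on a PRAM with $M$ processors. This includes loading the input and reading the output. At a logarithmic cost, we may assume that the processors access distinct addresses in each step [21].

Machine 1 draws a random polynomial of degree less than $r$ over a binary field containing the addresses, where $r$ is a large constant times $\Lambda$. It distributes the polynomial along a binary tree. The last $\log_2M$ bits of the polynomial's value at an address name the machine that stores this address. The addresses accessed do not depend on the polynomial. So in a given step, a given machine is the target of $r$ or more requests with probability at most $\binom MrM^{-r}\le1/r!$.

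Otherwise $r$ passes of the following procedure serve all requests. Each machine submits a token addressed to itself, together with its unserved request or a dummy. The $2M$ items are sorted by target, tokens first, using Batcher's sorting network. Each token takes the request right behind it if their targets agree. Running the network backward brings the tokens home, and one more forward and backward run returns the answers. A pass takes $\tilde O(1)$ steps, with pairings fixed in advance. A union bound over steps, machines and calls to Theorem 1 completes the proof. ∎

### B. Proof of Lemma 3

Sums over $e$ range over $Q\times[K]$ unless stated otherwise. We consider the phases that meet the $\ell$ frames; all but the last are complete. For a phase with plan $y$, and with widths taken at its start, put

$$r=V(Q)-\frac1D\sum_e\mu_ey_e,\qquad X=\frac1D\sum_ew_e\min(y_e,c_e),\qquad\rho=5\sqrt\Lambda\,q.$$

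Since $U_e\le5\sqrt\Lambda$, the players outside $Q$ contribute at most $\rho D$ to $\Psi(y)$. So (4) gives

$$r\le V(Q)-\Psi(y)/D+\rho+4X.\tag{5}$$

Call the phase *optimistic* if $\Psi(y)\ge DV(Q)$. Such a phase has $r\le\rho+4X$.

*Few phases fail to be optimistic.* Fix an optimal assignment $\pi^*$ of $Q$, viewed as a set of pairs. Let $y^*$ be a plan equal to $D$ on $\pi^*$. Put $\nu_e=U_e$ if $y_e<c_e$, and $\nu_e=L_e$ otherwise. The function $\Psi$ is concave and nondecreasing, and $\Psi(0)=0$. For small $\delta>0$, the optimality of $y$ therefore gives

$$\Psi(y)\ge\Psi\big((1-\delta)y+\delta y^*\big)\ge(1-\delta)\Psi(y)+\delta D\sum_{e\in\pi^*}\nu_e.$$

Let $W=\sum_{e\in\pi^*}w_e$, and let $W'$ be the part of this sum with $y_e\ge c_e$. By (4),

$$\Psi(y)/D\ge\sum_{e\in\pi^*}\nu_e\ge V(Q)+W-4W'.$$

If the phase is not optimistic, then $W'>W/4$. In a complete phase, a pair with $y_e\ge c_e$ gains at least $bc_e\ge t_e$ samples, so its width shrinks by a factor of at least $\sqrt2$. Thus $W$ is multiplied by at most $1-(1-2^{-1/2})/4<0.93$.

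The quantity $W$ never increases, and in total it can shrink by a factor of at most $\sqrt{T+1}$. So at most $7\log(T+1)<\Lambda$ complete phases fail to be optimistic. In particular, each phase of length $b\ge2$ is preceded by a complete optimistic phase of length $b/2$. Choose one, call it the *reference phase*, and mark its quantities with primes.

*Comparison with the reference phase.* The rows of $y'$ belonging to $Q$ extend to a plan for the current players. Hence

$$\Psi(y)\ge\sum_eL_ey'_e\ge\sum_e(\mu_e-3w_e)y'_e.$$

With (5) and $r'\le\rho+4X'$, this gives

$$r\le2\rho+4X+4X'+\frac3D\sum_ew_ey'_e.\tag{6}$$

*Summation.* Suppose that $j\le b$ frames of the phase are among the $\ell$ frames. Note that $b\le\ell$, because a phase of length $b\ge2$ follows at least $\Lambda b/2$ frames. Fix a pair $e=(n,k)$. Let $t$ be the value of $t_e$ at the start of the phase, let $u=jy_e$, and put $\phi(t)=\sqrt t+\min(t,2\beta_n)$. We claim that

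$$\frac{j\min(y_e,c_e)}{\sqrt t}\le3\big(\phi(t+u)-\phi(t)\big),\qquad\frac u{\sqrt{t+u}}\le2\big(\phi(t+u)-\phi(t)\big).\tag{7}$$

The second inequality follows from the concavity of the square root. For the first, suppose that $t\ge b$. Then $j\min(y_e,c_e)\le z:=\min(u,2t)$, and $z/\sqrt t\le3(\sqrt{t+z}-\sqrt t)$. If instead $t<b$, then $c_e=1$ and the left side is at most $\min(u,b)$. Since $t+b\le2\beta_n$, the second term of $\phi$ increases by at least this much.

Let $\Delta$ and $\Delta'$ be the increases of $\Phi$ in the phase and in its reference phase. The current widths are at most those at the end of the reference phase. So (7) gives

$$jX\le\frac{3\sqrt\Lambda\,\Delta}D,\qquad bX'\le\frac{6\sqrt\Lambda\,\Delta'}D,\qquad b\sum_ew_ey'_e\le4\sqrt\Lambda\,\Delta'.$$

By (6), $jr\le2\rho j+\sqrt\Lambda\,(12\Delta+36\Delta')/D$. Each phase is the reference of at most $\Lambda$ phases, and the phases of length 1 contribute at most $\Lambda N$. Summing proves the lemma. ∎

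### C. Proof of Lemma 4

We follow the execution up to the first violation of one of the events below. We show by induction on time that, until then, all members belong to one block and agree on its frames.

Two observations about play frames are needed. First, outside a marker, the pattern $010$ on arm 1 requires a departure. Its busy round follows an idle round, so it is not a knock. It must be the first round of a slot held by a member who then left.

Second, call a probe *useful* if its four rounds lie in one slot of a body. A body has at least $0.9F$ rounds. A player who waits throughout it skips at most $K$ probes, by the first observation. At most $F/h$ of her probes straddle two slots. So she makes at least $0.9F/8-2-K-F/h\ge F/16$ useful probes.

*The random events.* The arm chosen for a probe affects no play before the probe's last round, so we may reveal it only then.

- **(E1)** Inequality (3) holds, and every run of DP behaves as in Lemma 2.

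- **(E2)** No arm is the target of a probe ending in each of $h$ consecutive rounds. At most $K$ probes end in a round, and they all miss a given arm with probability at least $(1-1/K)^K\ge\frac14$. So for a given arm and interval, this fails with probability at most $(3/4)^h\le e^{-\Lambda}$.

- **(E3)** An alerted member who stays for a whole body jams every unalerted member who stays for it. A body has at least $K\Lambda$ slots, so for a given pair and frame this fails with probability at most $e^{-\Lambda}$.

- **(E4)** If a member stays for a whole body, then every player who waits throughout it makes a useful probe of that member's current arm. As $F/16\ge K\Lambda$, the same failure bound applies.

- **(E5)** For a member of a block, let $Z$ be the number of rounds of the block so far in which a knock hit the arm she played. Let $p$ be the sum of the conditional probabilities of these hits. Then $p/2-\Lambda\le Z\le2p+\Lambda$ at all times. The processes $\exp(Z-(e-1)p)$ and $\exp((1-1/e)p-Z)$, where $e$ is Euler's number, are supermartingales. So for a given member and block this fails with probability at most $2e^{-\Lambda}$.

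The total failure probability is $O(K^2T^2e^{-\Lambda})=O((KT)^{-8})$. The rest of the argument is deterministic.

*Signaling is undisturbed.* After an idle round, an arm cannot be knocked until it has again been busy for three rounds. By (E2), all arms become idle within $h$ rounds once all members are silent. Cells and markers never keep an arm busy for three rounds, so they attract no knocks. A member begins a marker only after staying alerted for a whole body. By (E3), every other member is then a sender or a listener, and all have been silent for at least $2h$ rounds.

*A ready player never meets a running block.* Suppose that a player becomes ready and that someone was a member during the last $2h$ rounds. Any marker completed in the last $2.5F$ rounds would have admitted the waiting player, by the induction hypothesis and the paragraph on markers below. So that member took part in a whole frame within the last $3F$ rounds.

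If it was a play frame, (E4) shows that the waiting player saw an arm busy twice in a row. If it was a planning frame, she saw the $11$ of some cell, since the periods 7 and 8 are coprime. Both contradict her becoming ready. From then on she joins any completed marker, so no block runs while she is ready.

A marker in progress has no two consecutive idle rounds before its $11$. Hence ready players who are sending at the same time started in the same round.

*Markers are recognized and cannot be forged.* A player who is waiting when a marker begins is either ready or starts a cycle within eight rounds. She then observes arm 1 without interruption until the alternation stops. If the marker is completed, she sees the signature. Every member sends or sees it too.

Conversely, the activity of a planning frame or of a marker, whether completed or not, is separated from all other activity on arm 1 by two idle rounds. The signature has no two consecutive zeros, so it cannot cross such a gap. A planning frame contains no $101$, and an uncompleted marker contains no $11$. Anywhere else, the signature would require $K+1$ departures of members of one block, by the first observation. This is impossible.

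So every completed marker starts exactly one block. It is joined by all members and by all players who were waiting when the marker began. Within a block, agreement on the frames follows from Lemma 2. This closes the induction.

*Proof of i).* A player can miss only a completed marker that was in progress when she arrived. So she waits during at most two blocks.

When there are no members, knocks stop within $h$ rounds. After that, an arm is busy twice in a row only when a marker is completed. A waiting player thus becomes ready within $3F+2h$ rounds. A marker then in progress is either completed, and she joins, or breaks off, and she sends her own. This takes at most $4F$ rounds in all. A marker missed on arrival adds fewer than $F$ rounds.

*Proof of ii).* Suppose that a player of $Q_i$ is alerted at the end of a play frame. She completes a marker in the next play frame, unless the block ends first. So the former frame is one of the last two. Hence no player of $Q_i$ is alerted by the end of a clean frame. Rules 5(a) and 5(b) now give the claim.

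*Proof of iii).* Fix a player of $Q_i$. If $x\le K$ useful probes end in a round of a clean frame, she is knocked with conditional probability at least $1-(1-1/K)^x\ge x/(2K)$. By (ii) and (E5), the clean frames contain at most

$$4K(N_iF/K+\Lambda)\le6N_iF$$

useful probes. So there are at most $96N_i$ pairs consisting of a clean frame and a player who waits throughout it. Each of the $A_i$ waiting players adds at most two partial frames.

*Proof of iv).* After $B_i$ play frames all members are alerted, so $\ell_i\le B_i+1$. If a marker is completed, consider the first alert of the block. All earlier collisions in its play frames are knocks. By (E2), this alert does not come from rule 5(a). If it comes from 5(c), then $\ell_i\ge B_i$. If it comes from 5(b), we use $p\le A_i\ell_iF/K$ and (E5) to get

$$N_iF/K\le2A_i\ell_iF/K+\Lambda.$$

Since $\Lambda\le F/(2K)$, this gives $N_i\le4A_i\ell_i$. ∎

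### D. Proof of Lemma 5

We ignore blocks with an empty list. An *era* is a maximal sequence of blocks with no reset of the counters after its start. A reset means that no earlier member remains, so each player is listed in at most one era.

Fix an era with $A'$ players, whose stays sum to $S'$. Let $a_i$ and $\sigma_i$ be the counters that define $B_i$. Then $\sigma_{i+1}=\sigma_i+N_i\ell_i$. Let $\sigma'=\sum_iN_i\ell_i$ be the total for the era.

The $j$-th player admitted in the era is listed only in blocks with $a_i\ge j$. By Lemma 4(iv), she has $\beta_n\le3+\sqrt{\sigma'/j}$. Therefore

$$\sum_n\beta_n\le3A'+2\sqrt{A'\sigma'}\le5A'+\sigma'/2.\tag{8}$$

A player is present throughout each of her blocks except possibly the last. So $\sigma'\le S'/F+\sum_n\beta_n$, and (8) gives

$$\sigma'\le2S'/F+10A'.\tag{9}$$

Substitute (9) in the middle expression of (8), and sum over eras by the Cauchy–Schwarz inequality. This gives $\sum_n\beta_n=O(\Gamma)$.

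By Lemma 4(iv), every block is of one of three kinds.

1. *Its members complete no marker.* It is then the last block of all its listed players. These blocks contribute at most $A$ to $\sum_iN_i$.

2. *It has $N_i\le4A_i\ell_i$.* Then $N_i\le2\sqrt{A_i\cdot N_i\ell_i}$. By the Cauchy–Schwarz inequality, $\sum_iA_i\le2A$ and (9), these blocks contribute at most $2\sqrt{2A(2S/F+10A)}=O(\Gamma)$.

3. *It has $\ell_i\ge B_i$.* Since $N_i\le a_i\le A'$ and $\ell_i\le B_i+1$, we have $\sigma_{i+1}-\sigma_i\le3(A'+\sigma_i)$. Hence
$$N_i\le\frac{\sigma_{i+1}-\sigma_i}{B_i}\le(\sigma_{i+1}-\sigma_i)\sqrt{\frac{A'}{A'+\sigma_i}}\le3\sqrt{A'}\Big(\sqrt{A'+\sigma_{i+1}}-\sqrt{A'+\sigma_i}\Big).$$
Within an era this sums to at most $3\sqrt{A'\sigma'}$. By (9) and the Cauchy–Schwarz inequality, the sum over eras is $O(\Gamma)$. ∎

## References

[1] H. Tibrewal, S. Patchala, M. K. Hanawal, and S. J. Darak, "Multi-player bandits for optimal assignment with heterogeneous rewards," arXiv:1901.03868, 2019.

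[2] E. Boursier and V. Perchet, "A survey on multi-player bandits," *Journal of Machine Learning Research*, vol. 25, 2024.

[3] D. Kalathil, N. Nayyar, and R. Jain, "Decentralized learning for multiplayer multiarmed bandits," *IEEE Transactions on Information Theory*, vol. 60, no. 4, 2014.

[4] I. Bistritz and A. Leshem, "Distributed multi-player bandits – a game of thrones approach," in *NeurIPS*, 2018.

[5] E. Boursier, E. Kaufmann, A. Mehrabian, and V. Perchet, "A practical algorithm for multiplayer bandits when arm means vary among players," in *AISTATS*, 2020.

[6] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," in *NeurIPS*, 2021.

[7] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[8] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits – a musical chairs approach," in *ICML*, 2016.

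[9] M. K. Hanawal and S. J. Darak, "Multi-player bandits: A trekking approach," arXiv:1809.06040, 2018.

[10] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[11] J. Fan, C. Zhao, S. Li, and S. Wang, "Decentralized asynchronous multi-player bandits," arXiv:2509.25824, 2025.

[12] O. Avner and S. Mannor, "Multi-user communication networks: A coordinated multi-armed bandit approach," arXiv:1808.04875, 2018.

[13] S. Arroues-Paykin, E. Boursier, and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

[14] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *AISTATS*, 2015.

[15] G. Bracha, "An O(log n) expected rounds randomized Byzantine generals protocol," *Journal of the ACM*, vol. 34, no. 4, 1987.

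[16] K. Mehlhorn and U. Vishkin, "Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories," *Acta Informatica*, vol. 21, 1984.

[17] G. Lev, N. Pippenger, and L. G. Valiant, "A fast parallel algorithm for routing in permutation networks," *IEEE Transactions on Computers*, vol. C-30, no. 2, 1981.

[18] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos, "Parallel minimum cost flow in near-linear work and square root depth for dense instances," in *SPAA*, 2025.

[19] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," in *FOCS*, 2022.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, 2002.

[21] J. JáJá, *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

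[22] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.
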